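# Sharp Recovery Conditions for Multi-relational Sparse Networks with a Hidden Ergodic Connectivity Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multilayer stochastic block models with $n$ nodes, $T$ layers and bounded total degree, whose connectivity matrices form an unobserved stochastic process. We ask which part of this process can be used for community detection. The answer is the part that can be described with about $n$ bits, and for two symmetric communities this gives the exact weak recovery threshold. For a stationary ergodic process, the usable part is the whole process when $T\ll n$, its projection on the Pinsker factor when $T/n$ diverges slowly, and its projection on the Kronecker factor when $T$ grows fast. For any number of communities, a diverging total degree guarantees consistent recovery at all growth rates of $T$ if and only if every two communities differ in an almost periodic component of their connectivity. For processes driven by a Gaussian sequence and $T=n^\alpha$, the threshold is given by the local dimensions of the spectral measure.

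## 1. Introduction

Networks are often observed in many layers, for example one for each time step. A standard model keeps the communities fixed and lets the connectivity matrix $B^{(t)}$ vary with the layer. We write $n$ for the number of nodes, $T$ for the number of layers and $d$ for the degree scale of one layer.

Bhattacharyya and Chatterjee [3] allow $(B^{(t)})$ to be a stochastic process, such as a stationary ergodic one. They propose divergence of the total degree $Td$ as the optimal condition for consistent recovery, and they control dependence between layers by a mixing assumption. However, the process is not observed. An edge suggests that its endpoints share a community if its layer is assortative, and suggests the opposite otherwise. When layers are very sparse, their dependence may be the only way to tell which case holds. *We ask which part of a hidden connectivity process can be used when the total degree is bounded.*

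Sharp thresholds are available when the connectivity is known. The Kesten–Stigum threshold for one layer is due to [20, 21]. Its extension to labelled edges was conjectured in [12] and established in [19, 22]. Gong, Huang and Li [9] treat $o(\log n)$ layers with given parameters, in a model that also allows covariates.

For unknown connectivity, consistency was studied in [16, 17]. The closest work is by Lei, Zhang and Zhu [18], who choose the assortative layers uniformly at random. Assuming $nd\to\infty$, they show that $Td\to\infty$ suffices for recovery and $Td\to0$ does not, and they find a low-degree barrier near $d\sqrt T=1$. Temporal dependence of individual edges, as in [1], is a different mechanism. *To our knowledge, no earlier work determines how the law of a hidden connectivity process affects the threshold.*

### 1.1. Contributions of our work

- **(a)** We define the *visible part* of an arbitrary connectivity process. Up to relative entropy $o(n)$, the network is generated by this part alone.
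- **(b)** For two symmetric communities, weak recovery is possible exactly when $Td\cdot v>1$, where $v$ is the mean square of the visible contrast. For general block models we obtain a necessary and sufficient condition for the error to vanish as $Td$ grows.
- **(c)** For stationary ergodic processes we identify the visible part through the Pinsker and Kronecker factors. This determines the processes for which $Td\to\infty$ is sufficient.
- **(d)** For Gaussian-driven processes we compute the threshold at polynomial growth rates of $T$.
- **(e)** The same notion, with $n$ replaced by $D$, gives the threshold for polynomials of degree $D$.

Covering numbers of typical orbits are classical in ergodic theory [5, 15], and their boundedness characterizes discrete spectrum [5, 14]. Theorem 4.4 is a mean-square version of such facts. The new step is the connection with recovery thresholds.

### 1.2. Structure of the paper

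The model is in §2, the estimators in §3, the results in §4 and examples in §5. We conclude in §6. All proofs are in the Appendix.

## 2. Multi-relational Network Data and Model

### 2.1. Notations

Limits are taken as $n\to\infty$, with $T=T_n$. Let $\mathcal M$ be the set of symmetric $K\times K$ matrices with entries in $[0,2]$, and let $J$ be the all-ones matrix. For length-$T$ sequences of scalars, vectors or matrices, put
$$\langle X,Y\rangle=\frac1T\sum_{t=1}^T X_t\cdot Y_t,\qquad \|X\|^2=\langle X,X\rangle,$$
where the dot is the entrywise inner product. A *codebook* is a nonempty finite deterministic set of such sequences with entries in $[-2,2]$.

### 2.2. Multilayer stochastic block model

Fix $K\ge2$, positive probabilities $\pi_1,\dots,\pi_K$ and $c>0$. The labels $z_i$ are i.i.d. with these probabilities. Independently, $M=(M_t)_{t\le T}$ is a random element of $\mathcal M^T$ with an arbitrary law. Given $(z,M)$, the edges are independent, with
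$$A^{(t)}_{ij}\sim\mathrm{Bernoulli}\big(pM_t(z_i,z_j)\big),\qquad i<j,\qquad p=\frac{c}{nT}.$$
Thus $B^{(t)}=pM_t$, and with $d=np$ we have $c=Td$. Estimators may use $A$ and the law of the model, but do not see $M$. The loss $\ell(\hat z,z)$ is the proportion of misclassified nodes, minimized over permutations of the labels. When $T\gg n$ most layers are empty, as happens for interactions recorded with a fine clock.

The *symmetric model* has uniform labels in $\{\pm1\}$ and $M_t(a,b)=1+ab\,\theta_t$, where $\theta_t\in[-1,1]$ is the *contrast*. Let $\mathrm{ov}(x,z)=n^{-1}\sum_ix_iz_i$. Weak recovery is *possible* if $\liminf\mathbb E|\mathrm{ov}(\hat z,z)|>0$ for some estimator. It is *impossible* if $\mathbb E|\mathrm{ov}(\hat z,z)|\to0$ for every estimator.

### 2.3. Visible connectivity structure

**Definition 2.1.** Let $r=r_n\to\infty$. Let $G\in\mathcal M^T$ be drawn jointly with $M$, before the labels and edges. We call $G$ a *visible part of $M$ at rate $r$* if both of the following hold.

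- **(V1)** There are codebooks $\mathcal C$ with $\log|\mathcal C|=o(r)$ and $\mathbb E\min_{N\in\mathcal C}\|G-N\|\to0$.
- **(V2)** For all codebooks $\mathcal C'$ with $\log|\mathcal C'|=O(r)$, we have $\mathbb E\max_{Y\in\mathcal C'}|\langle M-G,Y\rangle|\to0$.

So $G$ has a short description, and $M-G$ correlates with nothing that has one. In the symmetric model we apply the same definition to $\theta$ and $g\in[-1,1]^T$. This is equivalent to taking $G_t(a,b)=1+ab\,g_t$. By projection, we may assume $\mathcal C\subset\mathcal M^T$, respectively $\mathcal C\subset[-1,1]^T$.

Let $\mathsf D(R)$ be the infimum of $\mathbb E\min_{N}\|M-N\|^2$ over sets of at most $e^R$ matrix sequences $N$.

**Proposition 2.2.** *If $\mathsf D(\varepsilon r)-\mathsf D(r/\varepsilon)\to0$ for every $\varepsilon\in(0,1)$, then a visible part exists at rate $r$. Any two visible parts at the same rate satisfy $\mathbb E\|G-G'\|^2\to0$.*

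The hypothesis holds at most scales. Since $\mathsf D$ is nonincreasing with values in $[0,K^2]$, the difference exceeds $\varepsilon$ only on a set of values of $\log r$ of measure at most $2K^2\varepsilon^{-1}\log(1/\varepsilon)$, whatever $T$ and the law of $M$.

## 3. Community Detection Algorithms

Both algorithms use the codebook $\mathcal C$ from (V1). They take exponential time and serve to establish statistical thresholds. The first uses self-avoiding paths and validation, as in [13, 20].

> **Algorithm 1: Search over layer weights (symmetric model)**
>
> **Input:** $A$, $p$, $\mathcal C$; constants $\beta,\varepsilon\in(0,1)$, $\kappa>0$, $L\in\mathbb N$.
> **Output:** Labels $\hat z$.
>
> 1. Put each pair of nodes in a set $H$ independently with probability $\beta$. Let $S=\{1,\dots,\lceil\varepsilon n\rceil\}$.
> 2. For $w\in\mathcal C$, form $W^w_{ij}=\sum_tw_t(A^{(t)}_{ij}-p)$.
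> 3. For each $w\in\mathcal C$ and $\sigma\in\{\pm1\}^S$, compute
> $$y_i=\frac n{|S|}\sum\sigma_{i_L}\prod_{k=1}^LW^w_{i_{k-1}i_k},$$
> summing over self-avoiding paths $i=i_0,\dots,i_L$ that end in $S$ and use no pair in $H$. Draw signs $x_i$ whose means are $\kappa y_i$ truncated to $[-1,1]$. Record the candidate $(x,w)$.
> 4. Return the $x$ of a candidate maximizing $\Psi(x,w)=n^{-1}\sum_{\{i,j\}\in H}x_ix_jW^w_{ij}$.

The second is the least squares estimator of [16], restricted to the codebook.

> **Algorithm 2: Restricted least squares**
>
> **Input:** $A$, $p$, $\mathcal C$.
> **Output:** Labels $\hat z$.
>
> 1. Find $(\hat z,\hat N)$ minimizing $\sum_t\sum_{i<j}\big(A^{(t)}_{ij}-pN_t(x_i,x_j)\big)^2$ over $x\in[K]^n$ and $N\in\mathcal C$.
> 2. Return $\hat z$.

## 4. Theoretical Justification

### 4.1. Recovery under arbitrary dependence

**Theorem 4.1.** *Let $G$ be visible at a rate $r\ge n$. Let $N\in\mathcal M^T$ be a function of $G$ that takes $e^{o(r)}$ values and satisfies $\mathbb E\|N-G\|\to0$. Let $P$ be the law of $(z,N,A)$. Let $Q$ be its law when the edges are generated from $N^\eta=(1-\eta)N+\eta J$ instead of $M$. Then, for some $\eta=\eta_n\to0$,*
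$$\mathrm{KL}(P\,\|\,Q)=o(n).$$

**Theorem 4.2.** *In the symmetric model, let $g$ be visible at rate $r$, and let $\|g\|^2$ converge in probability to a constant $v$.*

1. *If $r\le n$ and $cv>1$, then Algorithm 1 with suitable constants achieves weak recovery.*
2. *If $r\ge n$ and $cv\le1$, then weak recovery is impossible.*

*In particular, for $r=n$, weak recovery is possible if and only if $cv>1$.*

**Theorem 4.3.** *For general $K$, let $G$ be visible at rate $r$. Suppose that $\|G(a,\cdot)-G(b,\cdot)\|^2$ converges in probability to a constant $\delta_{ab}$ for all $a\ne b$.*

1. *If $r\le n$ and all $\delta_{ab}>0$, then Algorithm 2 satisfies $\limsup\mathbb E\ell(\hat z,z)\le C/\sqrt c$. Here $C$ depends only on $K$, $\min\pi_a$ and $\min\delta_{ab}$.*
2. *If $r\ge n$ and some $\delta_{ab}=0$, then $\liminf\mathbb E\ell(\hat z,z)\ge\min(\pi_a,\pi_b)$ for every $c$ and every estimator.*

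### 4.2. Stationary ergodic connectivity

Now let $(M_t)_{t\in\mathbb Z}$ be a fixed stationary ergodic process, and let $T\to\infty$. Two shift-invariant $\sigma$-fields on its path space will be used [8].

- The *Kronecker factor* $\mathcal K$ is generated by the eigenfunctions of the shift. It carries the almost periodic behavior of the process.
- The *Pinsker factor* $\mathcal P\supset\mathcal K$ is the largest factor of zero entropy.

Put $M^{\mathcal K}_t=\mathbb E[M_t\mid\mathcal K]$ and $M^{\mathcal P}_t=\mathbb E[M_t\mid\mathcal P]$. The *spectral measure* of a stationary scalar process $u$ has Fourier coefficients $\mathbb Eu_0u_k$. We do not center, so a nonzero mean gives an atom at zero.

**Theorem 4.4.** *There are sequences $\underline\rho_T\to\infty$ and $\overline\rho_T=o(T)$, depending only on the process, such that a visible part at rate $r$ is*

1. *$M$, if $T=o(r)$;*
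2. *$M^{\mathcal P}$, if $r\ge\overline\rho_T$ and $r=o(T)$;*
3. *$M^{\mathcal K}$, if $r\le\underline\rho_T$.*

*If $M^{\mathcal K}=M^{\mathcal P}$, this process is visible at every rate $r=o(T)$.*

**Corollary 4.5.** *In the symmetric model, in each regime below, weak recovery is possible if $cv>1$ and impossible if $cv\le1$.*

| Regime | $v$ |
|---|---|
| $T=o(n)$ | $\mathbb E\theta_0^2$ |
| $n=o(T)$ and $n\ge\overline\rho_T$ | $v_{\mathcal P}=\mathbb E\big(\mathbb E[\theta_0\mid\mathcal P]^2\big)$ |
| $n\le\underline\rho_T$ | $v_{\mathcal K}$, the total mass of the atoms of the spectral measure of $\theta$ |

*Moreover, $cv_{\mathcal K}>1$ is sufficient for every $T\to\infty$, and $cv_{\mathcal P}>1$ is necessary whenever $T/n\to\infty$.*

In the next statement $c=Td$ varies with $n$.

**Corollary 4.6.** *For any $K$ and any stationary ergodic $M$, the following are equivalent.*

- **(a)** *For all sequences $T\to\infty$ and $d\le n/2$ with $Td\to\infty$, some estimator has $\mathbb E\ell(\hat z,z)\to0$.*
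- **(b)** *For all $a\ne b$ there is $k$ such that the spectral measure of $M_t(a,k)-M_t(b,k)$ has an atom.*

**Remark 4.7.** For a weakly mixing process $\mathcal K$ is trivial, so (b) says that the mean matrix $\mathbb EM_0$ has distinct rows. Thus mixing is unfavorable when there are very many sparse layers.

For example, take i.i.d. uniform $\theta_t\in\{\pm\frac12\}$. The eigenvalue parameter $\lambda$ of [3, Theorem 4.1] is then a positive constant. Yet recovery fails if $T\gg n$ and $Td$ diverges slowly enough. The sufficient condition $(Td)^{1/4}\lambda\to\infty$ stated there therefore needs an additional lower bound on $d$.

**Remark 4.8.** Part 1 of Theorem 4.4 does not use stationarity. For the contrasts $\pm\frac12$ of [18], with i.i.d. labels and $T=o(n)$, the weak recovery threshold is therefore exactly $Td=4$.

### 4.3. Polynomially many layers

Let $X$ be a centered stationary Gaussian sequence of variance one, with a non-atomic spectral measure $\mu$ on $\mathbb R/\mathbb Z$. Assume that the local dimension
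$$\dim(x)=\lim_{h\downarrow0}\frac{\log\mu([x-h,x+h])}{\log h}$$
exists $\mu$-almost everywhere. Write the spectral representation as $X_t=\int e^{2\pi itx}\,d\zeta(x)$. For a symmetric set $E$, let $X^E$ be the same integral over $E$.

**Theorem 4.9.** *Let $M_t=F(X_t)$ with $F:\mathbb R\to\mathcal M$ measurable. Let $T=n^{\alpha+o(1)}$, where $\alpha>1$ and $\mu\{\dim=1/\alpha\}=0$. Put $\Lambda=\{\dim<1/\alpha\}$. Then $G_t=\mathbb E[M_t\mid X^\Lambda]$ is visible at rate $n$.*

*In particular, for $\theta_t=\operatorname{sign}X_t$, weak recovery is possible if and only if*
$$c\cdot\frac2\pi\arcsin\mu\{\dim<1/\alpha\}>1.$$

### 4.4. Low-degree polynomials

Let $P_0$ be the law of i.i.d. Bernoulli$(p)$ edges, with expectation $\mathbb E_0$. In the symmetric model, for an event $\mathcal E$ determined by $(\theta,g)$, define the low-degree advantage [13] by
$$\mathrm{Adv}_D(\mathcal E)=\sup_{\deg f\le D}\frac{\mathbb E[f(A)\mid\mathcal E]}{(\mathbb E_0f^2)^{1/2}}.$$

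**Theorem 4.10.** *Let $D\to\infty$ with $D=o(n)$. Let $g$ be visible at rate $D$, with $\|g\|^2\to v$ in probability. If $cv<1$, then $\mathrm{Adv}_D(\mathcal E)=O(1)$ for some events with $\mathbb P(\mathcal E)\to1$. If $cv>1$, then $\mathrm{Adv}_D(\mathcal E)\to\infty$ for all such events.*

Thus the two factors also matter for $T\ll n$, where they govern the low-degree threshold.

## 5. Examples

*Scenario 1: a seasonal effect with noise.* Fix an irrational $\omega$ and $m\in(0,1]$. Given a uniform $U\in[0,1)$, let the $\theta_t$ be independent signs with means $g_t=m\cos2\pi(U+\omega t)$. Rounding $U$ gives (V1), and Hoeffding's inequality gives (V2) at every rate $o(T)$.

The threshold is therefore $c=1$ for $T\ll n$ and $c=2/m^2$ for $T\gg n$. For $1\ll D\ll T\ll n$, the statistical threshold is $1$ and the degree-$D$ threshold is $2/m^2$.

*Scenario 2: pairwise independent layers.* Let $\theta_t=\cos2\pi\big(U+tV+\binom t2\omega\big)$, with $U,V$ independent and uniform. This stationary ergodic process is pairwise independent. Rounding $U$ to accuracy $\varepsilon$ and $V$ to accuracy $\varepsilon/T$ shows that $\theta$ is its own visible part when $r\gg\log T$. So the threshold is $c=2$ whenever $T\to\infty$ and $\log T=o(n)$.

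The i.i.d. process with the same marginal has visible part zero at every rate $o(T)$. For it, no finite $c$ suffices once $T\gg n$. Hence no condition on the joint laws of pairs of layers can determine the threshold.

*Scenario 3: a fractal spectrum.* Let $\theta_t=\operatorname{sign}X_t$, where $\mu$ is the average of Lebesgue measure and the middle-thirds Cantor measure. At $T=n^{\alpha+o(1)}$, the threshold is
$$c^*=\begin{cases}1,&0<\alpha<1,\\ 3,&1<\alpha<\log_23,\\ \infty,&\alpha>\log_23.\end{cases}$$

## 6. Conclusion and Future Works

At bounded total degree, recovery is governed by the part of the connectivity process that is visible at rate $n$. For ergodic processes this part shrinks from the whole process to its Pinsker projection, and eventually to its almost periodic component.

### 6.1. Future Works

At transitional scales such as $T\asymp n$, a visible part need not exist, and Theorem 4.2 only brackets the threshold. Theorem 4.10 concerns the low-degree advantage, and we have not given a polynomial-time recovery algorithm at that threshold. Degree-corrected models are also left open.

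## Appendix: Proofs

We use two standard maximal inequalities [4, Chapter 2]. Suppose each of $Z_1,\dots,Z_m$ is a sum of independent centered terms bounded by $B$, with total variance at most $V$. Then
$$\mathbb E\max_j|Z_j|\le\sqrt{2V\log 2m}+\tfrac B3\log 2m.\tag{A.1}$$
For centered sub-Gaussian variables with variance proxy $V$, the same bound holds without the last term.

We also use two observations about Definition 2.1.

- By a diagonal argument, (V1) follows if for each $\varepsilon>0$ there are codebooks of log-size $o(r)$ with limiting error at most $\varepsilon$.
- By choosing nearly worst codebooks, (V2) holds uniformly over $\log|\mathcal C'|\le Cr$ for each fixed $C$. It therefore applies to random codebooks independent of $(M,G)$.

A *slot* is a triple $s=(t,i,j)$ with $i<j$. We write $A_s=A^{(t)}_{ij}$ and $M_s=M_t(z_i,z_j)$, and similarly for other matrix sequences. We assume $n$ is large enough that $p\le1/4$.

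### A.1. Proof of Proposition 2.2

Choose $\varepsilon_n\to0$ so slowly that $\mathsf D(\varepsilon_nr)-\mathsf D(r/\varepsilon_n)\to0$. Take $\mathcal C\subset\mathcal M^T$ attaining $\mathsf D(\varepsilon_nr)+o(1)$, and let $G$ be the codeword nearest to $M$. Then (V1) holds.

Given $\mathcal C'$ as in (V2), put $\gamma=\mathbb E\max_{Y\in\mathcal C'}|\langle M-G,Y\rangle|$. The set
$$\{N\pm\gamma Y/(4K^2):N\in\mathcal C,\ Y\in\mathcal C'\}$$
has log-size $O(r)$. Since $\|Y\|^2\le4K^2$, expanding the square gives
$$\mathsf D(r/\varepsilon_n)\le\mathbb E\|M-G\|^2-\gamma^2/(4K^2).$$
Hence $\gamma\to0$.

For uniqueness, write $\|G-G'\|^2=\langle M-G',G-G'\rangle-\langle M-G,G-G'\rangle$. Approximate $G-G'$ by differences of codewords and apply (V2) to each term. ∎

### A.2. Proof of Theorem 4.1

*Step 1: the data reveal nothing about the residual.* Let
$$Y=Y(z,N,A)=\mathbb E[M\mid z,N,A]-N,$$
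with $Y=0$ outside the support. Its entries lie in $[-2,2]$, and
$$\Delta:=\mathbb E\|Y\|^2=\mathbb E\langle M-N,Y\rangle\le\mathbb E|\langle M-G,Y\rangle|+o(1).$$
The variable $Y$ takes too many values for (V2). We reduce their number by rejection sampling, an idea used for channel simulation in [11].

Let $P_*$ be the law of $(z,A)$ with the usual labels and independent Bernoulli$(2p)$ edges. Given $(M,G)$, the density $f_M$ of $(z,A)$ with respect to $P_*$ satisfies
$$f_M\le(1-2p)^{-T\binom n2}\le e^{2cn},$$
because each present edge contributes a factor $M_s/2\le1$.

Draw $m=\lceil e^{3cn}\rceil$ independent samples $(z^j,A^j)$ from $P_*$, independently of $(M,G)$. Accept the $j$th with probability $e^{-2cn}f_M(z^j,A^j)$. Given $(M,G)$, some sample is accepted with probability $1-(1-e^{-2cn})^m=1-o(1)$. On that event, the first accepted sample has the conditional law of $(z,A)$. Therefore
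$$\mathbb E|\langle M-G,Y\rangle|\le(1+o(1))\,\mathbb E\max_{j\le m,\,N'}|\langle M-G,Y(z^j,N',A^j)\rangle|,$$
where $N'$ ranges over the values of $N$. This random codebook has log-size $O(r)$ and is independent of $(M,G)$. By (V2), $\Delta\to0$.

*Step 2: the chain rule.* Order the slots. Under $P$, given $(z,N,A_{<s})$, the variable $A_s$ is Bernoulli$(p\xi_s)$, where
$$\xi_s=\mathbb E[M_s\mid z,N,A_{<s}]=N_s+\mathbb E[Y_s\mid z,N,A_{<s}].$$
Jensen's inequality gives $\mathbb E(\xi_s-N^\eta_s)^2\le2\,\mathbb E(Y_t\cdot Y_t)+2\eta^2$.

The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(y)$ is at most $(x-y)^2/(y(1-y))$. Since $p\eta\le pN^\eta_s\le1/2$, we obtain
$$\mathrm{KL}(P\|Q)\le\frac{2p}\eta\sum_s\mathbb E(\xi_s-N^\eta_s)^2\le2cn\Big(\frac\Delta\eta+\eta\Big).$$
Take $\eta=\sqrt\Delta+1/n$. ∎

Data processing gives $P(\mathcal B)\log(1/Q(\mathcal B))\le\mathrm{KL}(P\|Q)+\log2$ for every event $\mathcal B$. Consequently,
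$$Q(\mathcal B)\le e^{-\Omega(n)}\quad\Longrightarrow\quad P(\mathcal B)\to0.\tag{A.2}$$

### A.3. Proof of Theorem 4.2

Let $w^*\in\mathcal C$ be nearest to $g$. By (V1) and (V2),
$$\|w^*\|^2\to v,\qquad\langle\theta,w^*\rangle\to v\qquad\text{in probability.}\tag{A.3}$$

**Part 1.** Choose $\beta$ with $\lambda=(1-\beta)cv>1$, and put $\Gamma=1+\lambda/(\lambda-1)$. For an $\varepsilon$ to be fixed below, choose $L$ with $\lambda^L\ge1/\varepsilon$, and set $\kappa=2/(\Gamma\lambda^L)$.

*One candidate is good.* Consider the candidate $x^*$ built from $w^*$ and $\sigma=z|_S$. Given $(\theta,g,z)$, the variables $\tilde W_{ij}=W^{w^*}_{ij}\mathbf 1\{\{i,j\}\notin H\}$ are independent, with
$$\mathbb E\tilde W_{ij}=\frac{\lambda_1z_iz_j}n,\qquad\mathbb E\tilde W_{ij}^2=\frac{\lambda_2+\lambda_3z_iz_j}n+O(n^{-2}).$$
Here $\lambda_1=(1-\beta)c\langle\theta,w^*\rangle$, $\lambda_2=(1-\beta)c\|w^*\|^2$ and $|\lambda_3|\le c$, and none of them depends on $z$. Labels telescope along a path, so
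$$\mathbb E[z_iy_i\mid\theta,g]=\lambda_1^L+O(1/n).$$

Expand $y_i^2$ over pairs of paths. If their union has $e$ edges and contains a cycle, it has at most $e-1$ vertices other than $i$. Each edge contributes $O(1/n)$, so all such pairs contribute $O(1/n)$.

Otherwise the paths share their first $k$ edges and are disjoint afterwards. The label factors from the two unshared parts cancel. Along the shared part, the products of adjacent labels are independent uniform signs, so $\lambda_3$ averages out. Thus
$$\mathbb E[y_i^2\mid\theta,g]=\sum_{k=0}^{L-1}\lambda_2^k\lambda_1^{2(L-k)}+\frac{\lambda_2^L}\varepsilon+O(1/n).$$
By (A.3) and bounded convergence, uniformly in $i$,
$$\mathbb Ez_iy_i=\lambda^L+o(1),\qquad\mathbb Ey_i^2\le\Gamma\lambda^{2L}+o(1).$$
Truncating a number $y$ to $[-1,1]$ changes it by at most $y^2/4$. Hence
$$\mathbb E\,\mathrm{ov}(x^*,z)\ge\kappa\lambda^L-\tfrac14\kappa^2\Gamma\lambda^{2L}-o(1)=1/\Gamma-o(1).$$
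This bound does not depend on $\varepsilon$.

*Validation selects a good candidate.* Condition on $(\theta,g,z,H)$ and on all candidates, which do not use the edges on pairs in $H$. Then $n\Psi(x,w)$ has mean
$$\frac cn\langle w,\theta\rangle\sum_{\{i,j\}\in H}x_ix_jz_iz_j.$$
Its centered terms are independent and bounded by $1$, with total variance at most $cn$. Also $\log(2|\mathcal C|2^{|S|})\le\varepsilon n$ for large $n$, because $r\le n$.

Hoeffding's inequality for the choice of $H$ gives
$$\mathbb E\max_{u\in\{\pm1\}^n}\Big|\sum_{\{i,j\}\in H}u_iu_j-\beta\sum_{i<j}u_iu_j\Big|=O(n^{3/2}).$$
Together with (A.1), this yields
$$\mathbb E\max_{(x,w)}\Big|\Psi(x,w)-\frac{c\beta}2\langle w,\theta\rangle\,\mathrm{ov}(x,z)^2\Big|\le\sqrt{2c\varepsilon}+\varepsilon+o(1).$$
Compare the maximizer with $(x^*,w^*)$, and use $\langle w,\theta\rangle\le1$. We get
$$\liminf\mathbb E\,\mathrm{ov}(\hat z,z)^2\ge\frac v{\Gamma^2}-\frac4{c\beta}\big(\sqrt{2c\varepsilon}+\varepsilon\big),$$
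which is positive for small $\varepsilon$.

**Part 2.** We use a second moment argument in the spirit of [2], in the exponential form needed for (A.2). It suffices to consider deterministic estimators.

Apply Theorem 4.1 with $N_t(a,b)=1+ab\,w^*_t$. Under $Q$ the contrast is $h=(1-\eta)w^*$. Fix $\delta\in(0,1)$. By (A.3), with probability tending to one,
$$\lambda':=\frac{c\|h\|^2}{1-p}\le1+\frac{\delta^4}{24}.$$
Condition on a value of $w^*$ for which this holds. Let $f_z$ be the density with respect to $P_0$ of the $Q$-law of $A$ given $z$. With $u=\mathrm{ov}(z,z')$,
$$\mathbb E_0f_zf_{z'}=\prod_{t,\,i<j}\Big(1+\frac p{1-p}h_t^2z_iz_jz'_iz'_j\Big)\le e^{\lambda'nu^2/2}.$$

Put $\nu(z)=2^{-n}f_z(A)\mathbf 1\{|\mathrm{ov}(\hat z,z)|\ge\delta\}$ and $Z=\sum_z\nu(z)$. Then $Q(|\mathrm{ov}(\hat z,z)|\ge\delta\mid w^*)=\mathbb E_0Z$. For $\Sigma=n^{-1}\sum_z\nu(z)zz^\top$, we have
$$\sum_{z,z'}\nu(z)\nu(z')u^2=\|\Sigma\|_F^2\ge(\hat z^\top\Sigma\hat z/n)^2\ge\delta^4Z^2.$$
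So the pairs with $u^2\ge\delta^4/2$ have $\nu\otimes\nu$-mass at least $\delta^4Z^2/2$.

For independent uniform $z,z'$, Chernoff's bound shows that each value of $u$ has probability at most $e^{-n(u^2/2+u^4/12)}$. Therefore
$$\mathbb E_0Z^2\le\frac{2(n+1)}{\delta^4}\max_{u^2\ge\delta^4/2}e^{n(\delta^4u^2/48-u^4/12)}\le\frac{2(n+1)}{\delta^4}e^{-n\delta^8/96}.$$
Thus $\mathbb E_0Z$ is exponentially small, uniformly over these values of $w^*$. By (A.2), $P(|\mathrm{ov}(\hat z,z)|\ge\delta)\to0$. ∎

### A.4. Proof of Theorem 4.3

Let $N^*\in\mathcal C$ be nearest to $G$.

**Part 1.** We may assume $c\ge1$. For a candidate $(x,N)$, put $\phi_s=N_t(x_i,x_j)$. Algorithm 2 equivalently minimizes
$$p\sum_s(\phi_s-G_s)^2-2\sum_s(A_s-pG_s)\phi_s.$$
Let $\Xi=n^{-1}\max_\phi|\sum_s(A_s-pG_s)\phi_s|$, and split
$$A_s-pG_s=(A_s-pM_s)+p(M_s-G_s).$$
By (A.1) with $B=2$, $V=4cn$ and $\log2m\le Kn$, the first part contributes at most $\sqrt{8cK}+K$ to $\mathbb E\Xi$. The second contributes at most
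$$\frac c2\,\mathbb E\max_{N\in\mathcal C}\max_{a,b,a',b'}|\langle(M-G)(a,b),N(a',b')\rangle|,$$
which tends to zero by (V2).

Let $q_{aa'}$ be the proportion of nodes with $z_i=a$ and $\hat z_i=a'$, and put
$$R=\sum_{a,a',b,b'}q_{aa'}q_{bb'}\|G(a,b)-\hat N(a',b')\|^2.$$
Comparison with $(z,N^*)$ gives $\frac c2R\le4\Xi+\frac c2\|N^*-G\|^2+O(1/n)$. Hence $\limsup\mathbb ER\le C_K/\sqrt c$, where $C_K$ depends only on $K$.

Put $\pi_0=\frac12\min\pi_a$ and $\delta_0=\frac12\min\delta_{ab}$. With probability tending to one, each community has at least $\pi_0n$ nodes, and distinct rows of $G$ are at squared distance at least $\delta_0$. On this event, choose for each $b$ an index $b^*$ with $q_{bb^*}\ge\pi_0/K$. Set $U_{a'}=(\hat N(a',b^*))_{b\in[K]}$. Then
$$\sum_{a,a'}q_{aa'}\|G(a,\cdot)-U_{a'}\|^2\le KR/\pi_0.$$
Let $\tau(a')$ index the row of $G$ nearest to $U_{a'}$. Every other row is at squared distance at least $\delta_0/4$ from $U_{a'}$. So $z_i\ne\tau(\hat z_i)$ for a proportion at most $R'=4KR/(\pi_0\delta_0)$ of the nodes.

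If $R'<\pi_0$, then $\tau$ is onto and hence a permutation. In either case $\ell(\hat z,z)\le R'/\pi_0$. Taking expectations proves the claim.

**Part 2.** Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ that averages coordinates $a$ and $b$, and put $N_t=\Pi N^*_t\Pi$. Then
$$\mathbb E\|N-G\|\le\mathbb E\|N^*-G\|+2\,\mathbb E\|G-\Pi G\|\to0,$$
so Theorem 4.1 applies.

Under $Q$, the edges depend on $z$ only through the labels with $a$ and $b$ merged. Given these merged labels, $N$ and $A$, the nodes of the merged class have independent labels with odds $\pi_a:\pi_b$. For each fixed permutation of the estimated labels, the number of errors therefore stochastically dominates a Binomial$(n,\min(\pi_a,\pi_b))$ variable. Hence
$$Q\big(\ell(\hat z,z)\le\min(\pi_a,\pi_b)-\varepsilon\big)\le K!\,e^{-2\varepsilon^2n}.$$
Apply (A.2) and let $\varepsilon\to0$. ∎

### A.5. Proofs of Theorem 4.4 and its corollaries

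We use the following classical facts [8]. In both, $u_t$ is the $t$th shift of a bounded function $u_0$ on the path space.

- **(F1)** If $u_0$ is finite-valued, then $\bigcap_m\sigma(u_t:t\le-m)\subset\mathcal P$ modulo null sets. If $u_0$ is also $\mathcal P$-measurable, then $(u_1,\dots,u_T)$ has entropy $o(T)$.
- **(F2)** The eigenfunctions are bounded and span a dense subspace of $L^2(\mathcal K)$. The atomic and continuous parts of the spectral measure of $u$ are the spectral measures of $\mathbb E[u_t\mid\mathcal K]$ and $u_t-\mathbb E[u_t\mid\mathcal K]$, respectively.

**Part 1.** Rounding all entries to a grid of mesh $\varepsilon$ gives a codebook of log-size $O(T)=o(r)$. Condition (V2) is trivial.

**Part 2.** Round $M^{\mathcal P}_t$ to a grid of mesh $\varepsilon$. By (F1), the resulting word of length $T$ has entropy $H_T=o(T)$. There are at most $e^{H_T/\varepsilon}$ words of probability at least $e^{-H_T/\varepsilon}$. By Markov's inequality, they carry probability at least $1-\varepsilon$.

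A diagonal argument gives codebooks $\mathcal C_T$ of log-size $o(T)$ with vanishing error. So (V1) holds for
$$r\ge\overline\rho_T:=\big(T\log(2|\mathcal C_T|)\big)^{1/2}.$$

For (V2) we use a martingale approximation in the style of [10]. It suffices to treat one entry $u_t$ of $M_t-M^{\mathcal P}_t$. Round it to a finite-valued $u'_t\in[-2,2]$ with $|u_t-u'_t|\le\varepsilon$, and let $\mathcal F_t=\sigma(u'_k:k\le t)$.

Since $\mathbb E[u_0\mid\mathcal P]=0$, (F1) and reverse martingale convergence give an $m$ with $\mathbb E|\mathbb E[u'_0\mid\mathcal F_{-m}]|\le2\varepsilon$. Put $\xi_t=u'_t-\mathbb E[u'_t\mid\mathcal F_{t-m}]$, so that $\mathbb E|u_t-\xi_t|\le3\varepsilon$. Along each residue class modulo $m$, the $\xi_t$ are martingale differences bounded by $4$. Azuma's inequality gives
$$\mathbb E\max_{Y\in\mathcal C'}|\langle u,Y\rangle|\le6\varepsilon+8m\sqrt{2\log(2|\mathcal C'|)/T}.$$
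Hence (V2) holds for every $r=o(T)$.

**Part 3.** By (F2), each entry of $M^{\mathcal K}_t$ is within $\varepsilon$ in $L^2$ of a finite sum $\sum_je^{2\pi i\omega_jt}\varphi_j$, uniformly in $t$. Here the $\varphi_j$ are bounded random variables. Round the $\varphi_j$, take real parts and truncate. This gives a codebook with error $O(\varepsilon)$ and size independent of $T$. So (V1) holds for every $r\to\infty$.

An entry $u$ of $M-M^{\mathcal K}$ has a continuous spectral measure. By Wiener's lemma and Cauchy–Schwarz, there are positive $\kappa_T\to0$ such that, for every entry and every codeword $Y$,
$$\mathbb E\langle u,Y\rangle^2\le\frac4T\sum_{|k|<T}|\mathbb Eu_0u_k|\le\kappa_T.$$
Thus $\mathbb E\max_{Y\in\mathcal C'}|\langle u,Y\rangle|\le(|\mathcal C'|\kappa_T)^{1/2}$, and (V2) holds for $r\le\underline\rho_T:=|\log\kappa_T|^{1/2}$.

The last assertion combines (V1) from Part 3 with (V2) from Part 2. ∎

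**Proof of Corollary 4.5.** The ergodic theorem gives $\|g\|^2\to\mathbb Eg_0^2$ for each of the three visible parts, and (F2) identifies $v_{\mathcal K}$. Apply Theorem 4.2 with $r=n$ to obtain the table. For the last two claims, use $r=\min(n,\underline\rho_T)$ and $r=\max(n,\overline\rho_T)$, respectively. ∎

**Proof of Corollary 4.6.** By (F2) and the ergodic theorem, (b) holds exactly when all $\delta_{ab}>0$ for $G=M^{\mathcal K}$.

Assume (b) and $Td\to\infty$. Independent thinning of the edges produces the model with any fixed $c$. Theorem 4.3 with $r=\min(n,\underline\rho_T)$ bounds the upper limit of the Bayes risk by $C/\sqrt c$. Since $c$ is arbitrary, (a) follows.

If (b) fails, choose $T_n\to\infty$ with $\underline\rho_{T_n}\ge n$. By Theorem 4.3, the lower limit of the Bayes risk is at least $\min\pi_a$ for every fixed $c$. A diagonal argument gives the same bound for some slowly diverging $c_n$, so (a) fails. ∎

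### A.6. Proof of Theorem 4.9

Convolving $F$ with a narrow Gaussian density makes it Lipschitz. This changes $M_t$, and hence $G_t$, arbitrarily little in $L^2$. So we may assume that $F$ is Lipschitz.

Fix $\varepsilon>0$. There are $0<s_1<1/\alpha<s_2$, $h_0>0$ and symmetric sets $E\subset\Lambda$, $E'\subset\Lambda^c$ with $\mu(E\cup E')\ge1-\varepsilon^2$ such that, for all $h\le h_0$,
$$\mu([x-h,x+h])\ge h^{s_1}\quad(x\in E),\qquad\mu([x-h,x+h])\le h^{s_2}\quad(x\in E').$$

*Condition (V1).* A subset of $E$ with mutual distances above $2/T$ has at most $T^{s_1}$ points. Hence $E$ splits into $k=O(T^{s_1}/\varepsilon)$ pieces $E_j$ of diameter at most $\varepsilon/T$. Choose $x_j\in E_j$. For $1\le t\le T$, the variable $X^\Lambda_t$ is within $(1+2\pi)\varepsilon$ in $L^2$ of
$$\sum_je^{2\pi itx_j}\zeta(E_j).$$
So $X^\Lambda$ is within $O(\varepsilon)$, in root mean square, of a fixed subspace of $\mathbb R^T$ of dimension at most $2k$.

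Its projection on this subspace has norm at most $1/\varepsilon$ with probability at least $1-\varepsilon^2$. That ball has an $\varepsilon$-net of log-size at most $2k\log(3/\varepsilon^2)=o(n)$. Finally, $G_t=\bar F(X^\Lambda_t)$, where $\bar F(x)=\mathbb EF(x+X_0^{\Lambda^c})$ is bounded and Lipschitz. Applying $\bar F$ to the net gives a codebook with error $O(\varepsilon)$.

*Condition (V2).* We bound the covariance of $X^{E'}$ by Gallagher's large sieve argument [7]. Let $f(x)=\sum_{t=1}^Ty_te^{2\pi itx}$. Every arc $I$ of length $1/T$ satisfies $\mu(I\cap E')\le T^{-s_2}$ and
$$\sup_I|f|^2\le T\int_I|f|^2+2\int_I|ff'|.$$
Summing over a partition into $T$ arcs and using Parseval's identity, we get
$$\operatorname{Var}\Big(\sum_ty_tX^{E'}_t\Big)=\int_{E'}|f|^2\,d\mu\le(1+4\pi)T^{1-s_2}\sum_ty_t^2.$$

Condition on $X-X^{E'}$, which is independent of $X^{E'}$, and put $\tilde G=\mathbb E[M\mid X-X^{E'}]$. For a codeword $Y$, the quantity $\langle M,Y\rangle$ is an $O(T^{-1/2})$-Lipschitz function of $X^{E'}$ in the Euclidean norm. By Gaussian concentration, $\langle M-\tilde G,Y\rangle$ is sub-Gaussian with variance proxy $O(T^{-s_2})$. Hence, for $\log|\mathcal C'|=O(n)$,
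$$\mathbb E\max_{Y\in\mathcal C'}|\langle M-\tilde G,Y\rangle|=O\big(\sqrt{nT^{-s_2}}\big)\to0.$$
Also $\mathbb E\|\tilde G-G\|=O(\varepsilon)$, because $F$ is Lipschitz and $\mu(\Lambda^c\setminus E')\le\varepsilon^2$. This proves (V2).

*The threshold.* The Gaussian process $X^\Lambda$ has no spectral atoms, so it is ergodic and $\|g\|^2\to\mathbb Eg_0^2$. For $\theta_t=\operatorname{sign}X_t$, this limit is the correlation of the signs of two standard Gaussian variables with correlation $\mu(\Lambda)$. By Sheppard's formula it equals $\frac2\pi\arcsin\mu(\Lambda)$. Apply Theorem 4.2. ∎

### A.7. Proof of Theorem 4.10

Put $q=p/(1-p)$. Expanding in the orthonormal products of the variables $(A_s-p)/\sqrt{p(1-p)}$ gives
$$\mathrm{Adv}_D(\mathcal E)^2=\sum_{|I|\le D}q^{|I|}\Big(\mathbb E\Big[\prod_{(t,i,j)\in I}\theta_tz_iz_j\,\Big|\,\mathcal E\Big]\Big)^2,\tag{A.4}$$
where $I$ ranges over sets of slots.

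*The case $cv<1$.* Choose $v'\in(v,1/c)$. We first find $\mathcal E$ such that two independent copies conditioned on $\mathcal E$ satisfy
$$\mathbb E|\langle\theta,\theta'\rangle|^k\le2(v')^k\qquad(k\le D).\tag{A.5}$$
This is trivial if $v'\ge1$. Otherwise put $\varepsilon=(v'-v)/5$ and $m=\lceil2(v')^{-D}\rceil$. With $w^*$ as in §A.3, let $\mathcal E$ be the event that
$$\|g-w^*\|\le\varepsilon,\quad\|g\|^2\le v+\varepsilon,\quad\max_{w\in\mathcal C}|\langle\theta-g,w\rangle|\le\varepsilon,\quad\mathbb P_{\theta'}\big(|\langle\theta-g,\theta'\rangle|>\varepsilon\big)\le\tfrac1m.$$
In the last condition, $\theta'$ is an independent unconditioned copy.

The first three conditions hold with probability tending to one. If the fourth fails, then with conditional probability at least $1/2$ one of $m$ independent copies has $|\langle\theta-g,\theta'\rangle|>\varepsilon$. Since $\log m=O(D)$, (V2) gives $\mathbb P(\mathcal E)\to1$.

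For two conditioned copies, write
$$\langle\theta,\theta'\rangle=\langle\theta-g,\theta'\rangle+\langle g-w^*,\theta'-g'\rangle+\langle w^*,\theta'-g'\rangle+\langle g,g'\rangle.$$
Its absolute value is at most $v+5\varepsilon=v'$, except with probability at most $2/m\le(v')^D$. This proves (A.5).

Let $\Omega=\sum_{i<j}z_iz_jz'_iz'_j$, whose moments are all nonnegative. Allowing repeated slots in (A.4) only adds squares. Hence
$$\mathrm{Adv}_D(\mathcal E)^2\le\sum_{k\le D}\frac{(qT)^k}{k!}\,\mathbb E\langle\theta,\theta'\rangle^k\,\mathbb E\Omega^k\le2\,\mathbb Ee^{qTv'\Omega}\le2(1-nqTv')^{-1/2}.$$
The last step uses $\Omega\le\frac12(\sum_iz_iz'_i)^2$ and comparison with a Gaussian variable. The bound stays finite because $nqT\to c$.

*The case $cv>1$.* Fix a small $\varepsilon>0$. By (A.3) and the pigeonhole principle, some $w\in\mathcal C$ satisfies $\|w\|^2\le v+\varepsilon$ and
$$\mathbb P\big(\langle\theta,w\rangle\ge v-\varepsilon\mid\mathcal E\big)\ge\frac1{2|\mathcal C|}=e^{-o(D)}.$$
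Let $k$ be the largest even integer at most $D$. In (A.4), keep only the $k$-cycles with one layer assigned to each edge. There are $((1-o(1))n)^k$ cycles on the nodes, and the labels cancel on each. Cauchy–Schwarz against $w^{\otimes k}$ gives
$$\mathrm{Adv}_D(\mathcal E)^2\ge\big((1-o(1))nqT\big)^k\,\frac{\mathbb E[\langle\theta,w\rangle^k\mid\mathcal E]^2}{\|w\|^{2k}}\ge\Big(\frac{c(v-\varepsilon)^2}{v+\varepsilon}-o(1)\Big)^k.$$
This diverges when $\varepsilon$ is small enough. ∎
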